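# A LINEARLY CONVERGENT FRAME-BASED METHOD FOR GLOBAL MINIMIZATION OF LIPSCHITZ LOG-EXP-ANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic method is presented for global minimization of a black-box function $f$ of $n$ variables. It uses exact function values only and has no problem-dependent parameters. Suppose that $f$ is locally Lipschitz, attains its infimum $f^*$, and is log-exp-analytic, that is, definable in $\mathbb R_{\mathrm{an,exp}}$ on each compact box. Then the best of the first $k$ function values is within $\exp(-k/(300(n+1)6^n))$ of $f^*$ for all sufficiently large $k$. The rate depends only on the dimension. No convexity, growth condition, Łojasiewicz inequality or isolated minimizer is needed. The result is asymptotic: the value of $k$ from which it holds depends on $f$ and can be very large. It is also shown that no deterministic method has an R-order greater than one on this class.

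2010 *Mathematics subject classification*: 65K05, 90C56, 03C64.

*Keywords and phrases*: derivative free, nonsmooth, nonconvex, linear convergence, o-minimal structure.

## 1. Introduction

The convergence theory of direct search methods [2, 20] is mainly concerned with limit points, and little is known about speed on nonsmooth functions [10]. The quasi-Newton method of Price [18] illustrates the gap. It takes steps computed from central differences on frames, and falls back on a random search for a descent direction. Its cluster points are almost surely Clarke stationary, but such points can still have descent directions. The analysis gives no rate and does not use the quasi-Newton step, although the experiments in [18] credit that step with much of the method's success. This raises the question of whether Newton steps computed from frames can be guaranteed to approach the true minimum quickly, on the nonsmooth functions that occur in practice.

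The problem considered is

$$\text{minimize } f(x), \qquad x\in\mathbb R^n, \tag{1.1}$$

where only values of $f$ are available. Lipschitz continuity alone permits no fast rate [17], so some description of those functions is needed.

A set is called *definable* if it belongs to the structure $\mathbb R_{\mathrm{an,exp}}$. This means that it is obtained, by finitely many Boolean operations, products and projections, from semialgebraic sets, the graph of $\exp$, and graphs of real analytic functions restricted to compact boxes. A function is definable if its graph is. We call $f$ *log-exp-analytic* if its restriction to every compact box is definable.

This class contains the continuous semialgebraic and subanalytic functions. It is closed under sums, products, absolute values, logarithms, variable powers, and maxima or minima over compact definable sets. It includes the generalized Brown test function used in [18], whose terms $|x_i|^{1+x_{i+1}^2}$ are not subanalytic. It also includes

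$$f(x)=\bigl|\,x_2-|x_1|^{1+x_1^2}\bigr|+\exp(-1/x_1^2),$$

which has a curved V-shaped valley and satisfies no Hölder growth condition at its minimizer.

Let $f_k$ be the least of the first $k$ function values calculated. The main result, Theorem 3.7, gives one algorithm with the following property. If $f$ is locally Lipschitz and log-exp-analytic, and attains its infimum $f^*$, then

$$f_k-f^*\le \exp\Bigl(-\frac{k}{300(n+1)6^n}\Bigr)\quad\text{for all sufficiently large }k. \tag{1.2}$$

Cutting-plane methods have a linear rate depending only on the dimension when $f$ is convex [17]. Inequality (1.2) is an asymptotic guarantee of the same kind without convexity.

Published fast rates for nonsmooth nonconvex problems need regularity at the solution. Davis and Jiang [6] reach accuracy $\epsilon$ locally with $O(\log^3(1/\epsilon))$ subgradient evaluations. They assume quadratic growth and an active manifold, which hold for generic semialgebraic functions. Superlinear local methods are known for nondegenerate maxima of smooth functions [14], and for sharp semismooth functions with known optimal value [4]. Gebken and Ulbrich [11] obtain superlinear convergence from higher derivatives under polynomial growth. These methods are faster than (1.2) where they apply.

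The rates derived from a Łojasiewicz inequality are sublinear once its exponent exceeds $1/2$ [1], and the functions considered here need not have such an exponent. Linear rates for global partition methods [16] require the near-optimal points to occupy boundedly many cells at each scale, which a narrow valley can prevent. Inequality (1.2) appears to be the first linear rate for the whole locally Lipschitz log-exp-analytic class.

The method follows a curve of *nested frames*, each with $2^n$ vertices. These frames solve a square system of equations in the function values. The system is shown to be smooth and polynomially conditioned near the curve, with exponents depending only on $n$, however degenerate $f$ is. The curve need not have a power series expansion. It is, however, extremely close to a function that is holomorphic in a sector, and so it can be predicted by extrapolation of steadily increasing order.

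Several ingredients are borrowed. Frames are from [5], and reduction to nested univariate problems is classical [19]. Small linear perturbations are used to remove degeneracy in [9], and extrapolation along a path to a singular solution is used in [15]. The restart rule is an instance of identification in the limit [12]. Proposition 3.5 is in the spirit of the much finer continuation theorems in [13, 21], and a direct proof is given of the form needed here.

The algorithm is of theoretical interest, and no numerical results are reported. Its initial search can take a very long time. Some dependence of that time on $f$ is unavoidable, since a narrow well can be hidden from any fixed number of evaluations.

Section 2 describes the algorithm. Section 3 proves (1.2) and extends it to black-box constraints on a box. Section 4 shows that an R-order greater than one is impossible, and Section 5 concludes.

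## 2. The nested frame algorithm

For $R>0$, let $\pi(x)$ be the point of $[-R,R]^n$ nearest to $x$, and put

$$F(x)=f(\pi(x))+\|x-\pi(x)\|_1. \tag{2.1}$$

Calculating $F(x)$ takes one evaluation of $f$, and the value of $f$ obtained is at most $F(x)$.

A *nested frame* is a vector $Y=(y_\gamma)\in\mathbb R^M$ indexed by the nonempty binary words $\gamma$ of length $|\gamma|\le n$. Thus $M=2^{n+1}-2$. Each word $\beta=\beta_1\ldots\beta_n$ gives a *vertex*

$$z_\beta=(y_{\beta_1},\,y_{\beta_1\beta_2},\,\ldots,\,y_{\beta_1\ldots\beta_n})\in\mathbb R^n.$$

For a shorter word $\alpha$, let $z[\alpha]$ be the vertex whose word is $\alpha$ padded with zeros. Each word $\alpha$ with $0\le|\alpha|<n$ has a *gap* and a *rise*, given respectively by

$$y_{\alpha1}-y_{\alpha0}\qquad\text{and}\qquad F(z[\alpha1])-F(z[\alpha0]).$$

These $M$ numbers form the vector $\Psi(Y)$.

For $0<t<1$, let $T(t)$ be the diagonal matrix with entry $t^{3^{|\alpha|}}$ in the position of the gap of $\alpha$, and entry $t^{2\cdot3^{|\alpha|}}$ in the position of its rise. The least diagonal entry is $t^q$, where $q=2\cdot 3^{n-1}$. The *frame equations* are

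$$\Psi(Y)=T(t)w,\qquad w\in(1,2)^M. \tag{2.2}$$

When $n=1$, they ask for a short and nearly horizontal chord of the graph of $F$. When $n=2$, they ask for two very short chords of this kind in the $x_2$ direction, at nearby values of $x_1$ and at nearly equal heights.

### 2.1. The basic strategy of the algorithm

Iteration $j$ approximates a solution of (2.2) at $t=t_j$, using the constants

$$t_j=e^{-j/(100q)},\qquad h_j=e^{-j/10},\qquad p_j=\lfloor j/16\rfloor.$$

It extrapolates from the previous $p_j$ frames to get a prediction $\hat Y_j$. It then takes one Newton step, with the central difference matrix $A_j$ whose columns are

$$\frac{\Psi(\hat Y_j+h_je_\gamma)-\Psi(\hat Y_j-h_je_\gamma)}{2h_j}.$$

Changing $y_\gamma$ moves the vertices whose words begin with $\gamma$ along coordinate $|\gamma|$, and leaves the others fixed. Hence $\Psi(\hat Y_j)$ and $A_j$ require $F$ only at the vertices $z_\beta$ and on the maximal frames $\{z_\beta\pm h_je_i\}$ around them. This takes at most $(2n+1)2^n$ evaluations.

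### 2.2. The global search

A *run* of iterations starts from a *seed*. A seed consists of integers $R\ge1$ and $J\ge16$, a rational vector $w\in(1,2)^M$, and rational frames $Y_i$ for $J-p_J\le i<J$. The algorithm uses a fixed enumeration of all seeds, and a fixed dense sequence of search points in $\mathbb R^n$.

Each run maintains a number $b$ which it asserts to be a lower bound on $f$. The run is abandoned as soon as that assertion is refuted. The vertex of $\hat Y_j$ with word $0\ldots0$ is denoted by $\hat z_j$.

**Algorithm 1:** The nested frame algorithm.

**Step 1** Take the next seed. Set $j=J$ and $b=-\infty$.

**Step 2** Evaluate $f$ at the next search point.

**Step 3** Set $\displaystyle \hat Y_j=\sum_{i=1}^{p_j}(-1)^{i+1}\binom{p_j}{i}Y_{j-i}$.

**Step 4** Calculate $\Psi(\hat Y_j)$ and $A_j$. If $A_j$ is singular, go to Step 1.

**Step 5** Set $Y_j=\hat Y_j-A_j^{-1}\bigl(\Psi(\hat Y_j)-T(t_j)w\bigr)$.

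**Step 6** Replace $b$ by $\max\{b,\,F(\hat z_j)-t_j^{1/2}\}$. If any value of $f$ found so far is less than $b$, go to Step 1. Otherwise, increment $j$ and go to Step 2.

The index $j-p_j$ is nondecreasing, so the frames needed in Step 3 are always available. Step 2 ensures that $f_k\to\inf f$ for every continuous $f$.

## 3. Convergence

**Assumption 3.1.** The function $f$ is locally Lipschitz and log-exp-analytic, and attains its infimum $f^*$.

Fix an integer $R$ such that $[-R,R]^n$ contains a global minimizer. Then $F$ is definable, has a global Lipschitz constant $L$, and has minimum value $f^*$. Constants denoted by $C$ or implied by $O(\cdot)$ may depend on $f$, but never on $t$ or $j$.

The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal [7]. Minima, limits and derivatives of definable functions are definable. The following facts are also used; see [8] for the first three and [7, Corollary 4.7] for the fourth.

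* **(F1)** The germs at $+\infty$ of definable functions of one variable form a field $\mathcal H$ which is closed under differentiation. Each germ is eventually monotone.
* **(F2)** Given finitely many definable sets and functions on $\mathbb R^d$, there is a finite cylindrical cell decomposition compatible with the sets, such that the functions are $C^2$ on each open cell.
* **(F3)** A definable family of nonempty sets has a definable selection.
* **(F4)** Every definable function is given piecewise by finitely many expressions, each built from variables and real constants using field operations, restricted analytic functions, $\exp$ and $\log$.

The first lemma says that a bounded definable family of maps is uniformly smooth on some fixed box.

**Lemma 3.2.** *Let $\Omega$ be an open box, and let $\varphi:(0,t_0)\times\Omega\to\mathbb R^d$ be bounded and definable. Then there are an open box $\Omega'\subseteq\Omega$ and constants $t_1,C>0$ with the following property. For $t<t_1$, the map $\varphi(t,\cdot)$ is $C^2$ on $\Omega'$, and its first and second derivatives are bounded there by $C$.*

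*Proof.* Call a set of the form $(0,t_1)\times\Omega'$ a collar. If a collar is partitioned into finitely many definable sets, then one of them contains a smaller collar. To see this, apply (F2) with $t$ as the last coordinate. Over an open cell of the base, the lowest cell in the collar is $\{0<t<\theta(w)\}$ with $\theta$ continuous and positive. Any open box whose closure is compact and lies in that base cell gives the required collar. In particular, $\varphi$ is $C^2$ on some collar.

Let $\psi$ be the derivative of one component of $\varphi$ with respect to $w_i$. On a smaller collar $\psi$ has constant sign, say $\psi\ge0$. The limit $g(w)=\lim_{t\downarrow0}\psi(t,w)\in[0,\infty]$ exists and is definable. Suppose that $g=\infty$ on an open box. Integrating $\psi$ along a segment in the direction $w_i$ and applying Fatou's lemma contradicts the boundedness of $\varphi$. Hence, by (F2), there is an open box on which $g$ is less than some constant $C$. No collar over that box lies in $\{\psi\ge C\}$, so some collar lies in $\{\psi<C\}$.

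Repeat this for each first derivative, and then apply the same argument to the first derivatives in place of $\varphi$. □

The next proposition shows that the frame equations have near-optimal solutions for a whole box of right-hand sides.

**Proposition 3.3.** *Under Assumption 3.1, there are an open box $\Omega\subseteq(1,2)^M$, constants $t_0,C>0$ and a bounded definable map $S:(0,t_0)\times\Omega\to\mathbb R^M$ such that*

$$\Psi(S(t,w))=T(t)w,$$

*and $F\le f^*+Ct$ at every vertex of $S(t,w)$.*

*Proof.* For $0\le\ell\le n$, define the marginal function

$$F_\ell(z)=\min\{F(z,y):y\in\mathbb R^{n-\ell}\},\qquad z\in\mathbb R^\ell.$$

It is definable and $L$-Lipschitz, with $F_n=F$ and $F_0=f^*$. We prove the proposition for $F_\ell$ by induction on $\ell$, writing $\Psi_\ell,T_\ell,S_\ell,\Omega_\ell$ for the corresponding objects. When $\ell=0$ there are no unknowns and there is nothing to prove. Assume the result for some $\ell<n$, and put $\tau=t^{3^\ell}$, with $t$ small.

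*A chord over each point.* Let $z\in\mathbb R^\ell$ and $\lambda,\mu\in(1,2)$. Put $r=\lambda\tau$ and $v=\mu\tau/\lambda$, so that $0<r,v<2\tau<1$. Outside $[-R,R]$, the function $F_{\ell+1}(z,\cdot)$ grows with unit slope. Hence

$$g(y)=F_{\ell+1}(z,y)-vy$$

has a global minimizer $y^*\in[-R,R]$, and $F_{\ell+1}(z,y^*)\le F_\ell(z)+2Rv$. The difference $g(y+r)-g(y)$ is nonpositive at $y=y^*-r$ and nonnegative at $y=y^*$, so it vanishes in between. This gives $y\in[-R-1,R]$ such that

$$F_{\ell+1}(z,y+\lambda\tau)-F_{\ell+1}(z,y)=\mu\tau^2 \tag{3.1}$$

and

$$0\le F_{\ell+1}(z,y')-F_\ell(z)\le(4R+2L)\tau\quad\text{for } y'\in\{y,\,y+\lambda\tau\}. \tag{3.2}$$

By (F3), choose such a $y$ as a definable function of $(t,z,\lambda,\mu)$. It need not be continuous.

*Extending the frame.* Let $w$ consist of a point $w'\in\Omega_\ell$ together with a pair $(\lambda_\beta,\mu_\beta)\in(1,2)^2$ for each word $\beta$ of length $\ell$. At each vertex $z_\beta$ of $S_\ell(t,w')$, use the chord just chosen to define $y_{\beta0}=y$ and $y_{\beta1}=y+\lambda_\beta\tau$. This gives a bounded definable frame $\bar S(t,w)$ of depth $\ell+1$. By (3.2), $F_{\ell+1}\le f^*+O(t)$ at its vertices.

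All gaps have their target values, and by (3.1) so do the new rises. By (3.2), each old rise has changed by $O(\tau)$. If $\ell\ge1$, the entries of $T_\ell(t)$ are at least $\tau^{2/3}$, and if $\ell=0$ there are no old rises. Therefore

$$\Psi_{\ell+1}(\bar S(t,w))=T_{\ell+1}(t)\bigl(w+E(t,w)\bigr),$$

where $E$ is definable and is $O(\tau^{1/3})$ uniformly in $w$.

*Removing the error.* By Lemma 3.2, there is a closed cube $Q$, independent of $t$, on which $E(t,\cdot)$ is continuous for all small $t$. Let $\Omega_{\ell+1}$ be the concentric open cube of half the size. For $w\in\Omega_{\ell+1}$ and small $t$, the map $\tilde w\mapsto w-E(t,\tilde w)$ sends $Q$ into itself. By Brouwer's theorem it has a fixed point, and by (F3) a fixed point $\tilde w(t,w)$ can be chosen definably. Then $S_{\ell+1}(t,w)=\bar S(t,\tilde w(t,w))$ has the required properties. □

Solvability on a box forces the equations to be smooth and well conditioned near most of these solutions. Put $G_t=T(t)^{-1}\Psi$.

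**Proposition 3.4.** *Under Assumption 3.1, there are a rational $w\in\Omega$ and constants $c,C>0$ with the following property for all small $t$. On the open ball of radius $ct^q$ about $S(t,w)$, the map $G_t$ is $C^2$, and*

$$\|(DG_t)^{-1}\|\le C,\qquad \|D^2G_t\|\le Ct^{-3q}. \tag{3.3}$$

*Proof.* Apply Lemma 3.2 to $S$. Choose a closed ball of radius $\delta>0$ in the resulting box, with a rational centre $w$. On this ball the first and second derivatives of $S(t,\cdot)$ are bounded independently of $t$.

Let $\Lambda$ be a Lipschitz constant for $\Psi$. Since $G_t(S(t,u))=u$,

$$\|S(t,u)-S(t,u')\|\ge \Lambda^{-1}t^q\|u-u'\|. \tag{3.4}$$

Thus $S(t,\cdot)$ is injective, and its Jacobian has an inverse of norm at most $\Lambda t^{-q}$. It therefore maps the open ball diffeomorphically onto an open set $U$. The boundary of $U$ lies in the image of the bounding sphere. By (3.4), $U$ contains the open ball of radius $\delta t^q/\Lambda$ about $S(t,w)$.

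On $U$, the map $G_t$ is the inverse of $S(t,\cdot)$. Hence $(DG_t)^{-1}=DS$ is bounded and $\|DG_t\|\le\Lambda t^{-q}$. The second bound in (3.3) follows from

$$D^2G_t=-DG_t\,D^2S\,[DG_t\,\cdot\,,\,DG_t\,\cdot\,].$$

□

The results so far use only o-minimality. The next one is specific to $\mathbb R_{\mathrm{an,exp}}$, and is what makes the curve predictable. Let

$$\Sigma_a=\{\zeta\in\mathbb C:|\zeta|>a,\ |\arg\zeta|<\pi/4\}.$$

**Proposition 3.5.** *Let $y\in\mathcal H$ be bounded. Then there is a bounded holomorphic function $\tilde y$ on some $\Sigma_a$, real on the real axis, such that for every $A>0$,*

$$y(s)-\tilde y(s)=O(e^{-As})\quad\text{as }s\to+\infty.$$

*Proof.* We write every germ as a convergent series in suitable monomials, and then discard the monomials that decay faster than every exponential.

*Series of monomials.* Let $V\subseteq\mathcal H$ be a real vector space whose nonzero elements are all unbounded. Call the germs $e^v$ with $v\in V$ monomials. A monomial other than $1$ tends either to $\infty$ or to $0$, and in the latter case it is called small. Let $K(V)\subseteq\mathcal H$ consist of all germs $m\,\Phi(m_1,\ldots,m_d)$, where $m$ is a monomial, the $m_i$ are small monomials, and $\Phi$ is a real power series convergent near $0$.

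Every nonzero element of $K(V)$ has a normal form

$$c\,m\,\bigl(1+\Phi(m_1,\ldots,m_d)\bigr),\qquad c\ne0,\quad\Phi(0)=0. \tag{3.5}$$

To prove this, consider a nonzero germ $\sum_\nu c_\nu m^\nu$, where $m^\nu=m_1^{\nu_1}\cdots m_d^{\nu_d}$. Group together the multi-indices that give the same monomial. No two members of a group are comparable componentwise, so each group is finite by Dickson's lemma. Delete the groups whose coefficients sum to zero.

The remaining set of multi-indices has finitely many minimal elements $\nu^1,\ldots,\nu^r$. Let $m$ be the largest of the monomials $m^{\nu^i}$. The terms with monomial $m$ sum to $cm$ with $c\neq0$. Every other remaining index can be written as $\nu^i+\nu'$, where $\nu'\ge0$ and either $\nu'\ne0$ or $m^{\nu^i}/m$ is small. After division by $m$, these terms form a convergent series without constant term in $m_1,\ldots,m_d$ and the small ratios $m^{\nu^i}/m$. This proves (3.5).

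The set $K(V)$ is closed under products, and under sums by factoring out the larger monomial. By (3.5) it is a field, and each bounded element has the form $\Phi(m_1,\ldots,m_d)$. Consequently $K(V)$ is closed under restricted analytic functions.

*Admissible spaces.* Put $V^\flat=\{v\in V:v=O(s)\}$. Call $V$ admissible if the following conditions hold.

* (a) $V$ contains $\log s,\log\log s,\ldots$, and $V\subseteq K(V)$.
* (b) If $v\in V^\flat$ is nonzero, then $v$ and $v'$ lie in $K(V^\flat)$. Moreover, $v$ extends holomorphically to some $\Sigma_a$, and $|\operatorname{Re}v(\zeta)|\to\infty$ as $\zeta\to\infty$ there.

The span of $\log s,\log\log s,\ldots$ is admissible, since each of these functions and its derivative is a monomial. A union of a chain of admissible spaces is admissible. By Zorn's lemma, fix a maximal admissible space $V$.

By (b), the field $K(V^\flat)$ is closed under differentiation, and its small monomials tend to zero in the sector. This gives the following property.

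$(*)$ Each element of $K(V^\flat)$ extends holomorphically to some $\Sigma_a$. If it has a finite limit on the real axis, then it has the same limit as $\zeta\to\infty$ in $\Sigma_a$.

We also need the following consequence.

$(**)$ If $u\in K(V^\flat)$ is unbounded and $u=O(s)$, then $|\operatorname{Re}u(\zeta)|\to\infty$ in the sector.

Indeed, we may assume $u>0$. Applying $(*)$ to $1/u$ gives $|u(\zeta)|\to\infty$. By (F1) and l'Hôpital's rule, $su'/u$ has the same limit $\theta$ as $\log u/\log s$, and $\theta\in[0,1]$. By $(*)$, $\zeta u'(\zeta)/u(\zeta)\to\theta$ in the sector. Integrating along the circular arc from $|\zeta|$ to $\zeta$ gives $\arg u(\zeta)=\theta\arg\zeta+o(1)$. Hence $|\arg u(\zeta)|<\pi/3$ for large $|\zeta|$, which proves $(**)$.

*Use of maximality.* We claim that each $g\in K(V)$ is the sum of an element of $V$ and a bounded germ. Suppose that $g$ is a counterexample. Then every nonzero element of $W=V+\mathbb Rg$ is unbounded, and $W$ satisfies (a). If $g-v$ is not $O(s)$ for any $v\in V$, then $W^\flat=V^\flat$. In that case $W$ is admissible, contrary to maximality.

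We may therefore assume that $g=O(s)$. Write $g$ in the form (3.5). Since $g$ is unbounded, $\log m=O(\log s)$, and so $\log m\in V^\flat$. Any $m_i$ with $\log m_i\notin V^\flat$ is $O(e^{-As})$ for every $A$. Replacing these $m_i$ by zero changes $g$ by a bounded germ, so we may also assume that $g\in K(V^\flat)$. Now $W^\flat=V^\flat+\mathbb Rg\subseteq K(V^\flat)$, and $(*)$ and $(**)$ show that $W$ satisfies (b). This again contradicts maximality, and proves the claim.

The claim shows that $K(V)$ is closed under $\exp$. By (3.5) and (a), it is closed under $\log$. It contains $s$ and the constants, so $K(V)=\mathcal H$ by (F4).

The given bounded germ therefore has the form $y=\Phi(m_1,\ldots,m_d)$. Replace by zero each $m_i$ with $\log m_i\notin V^\flat$, and call the result $\tilde y$. Then $y-\tilde y=O(e^{-As})$ for every $A$. By $(*)$, $\tilde y$ is holomorphic and bounded on some $\Sigma_a$. □

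These results are now combined to produce a successful run.

**Proposition 3.6.** *Under Assumption 3.1, there is a seed whose run is never abandoned.*

*Proof.* Take $R$ as above and $w$ from Proposition 3.4, and write $S_j=S(t_j,w)$. For a large integer $J$, choose rational starting frames that satisfy

$$\|Y_i-S_i\|<e^{-i/6} \tag{3.6}$$

for $J-p_J\le i<J$. We show by induction that (3.6) holds for all later $i$. Suppose that it holds for $J-p_J\le i<j$, where $j\ge J$, and put $p=p_j$.

*The prediction.* Let $\nabla^p$ denote the $p$th backward difference with respect to the index. Step 3 gives

$$\|\hat Y_j-S_j\|\le\|\nabla^pS_j\|+2^pe^{-(j-p)/6}. \tag{3.7}$$

Since $p\le j/16$ and $15/96-(\log2)/16>0.11$, the last term is at most $e^{-0.11j}$.

Apply Proposition 3.5 to a component $y$ of the curve $s\mapsto S(e^{-s/(100q)},w)$. For large real $s$, the disc of radius $s/2$ about $s$ lies in $\Sigma_a$. Cauchy's estimate therefore gives $|\tilde y^{(p)}(s)|\le Cp!\,(2/s)^p$, with $C$ independent of $p$. Since $2/15<e^{-2}$,

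$$|\nabla^p\tilde y(j)|\le\max_{j-p\le s\le j}|\tilde y^{(p)}(s)|\le C\Bigl(\frac{2p}{j-p}\Bigr)^p\le C\Bigl(\frac2{15}\Bigr)^p=O(e^{-j/8}).$$

The remainder $y-\tilde y$ contributes $O(2^pe^{-j})$ to the difference. If $J$ is large enough, (3.7) now gives

$$\|\hat Y_j-S_j\|\le e^{-j/10}=h_j. \tag{3.8}$$

*The correction.* Write $G=G_{t_j}$ and $B=T(t_j)^{-1}A_j$, so that Step 5 reads $Y_j=\hat Y_j-B^{-1}(G(\hat Y_j)-w)$. The points used to form $B$ are within $2h_j$ of $S_j$. They lie in the ball of Proposition 3.4, whose radius is $ce^{-j/100}$. Since $t_j^{-3q}=e^{0.03j}$, (3.3) gives

$$\|B-DG(S_j)\|=O(e^{0.03j}h_j)=O(e^{-0.07j}).$$

Thus $B$ is nonsingular and $\|B^{-1}\|=O(1)$. Using $G(S_j)=w$, together with (3.3) and (3.8),

$$Y_j-S_j=B^{-1}\bigl[B(\hat Y_j-S_j)-\bigl(G(\hat Y_j)-G(S_j)\bigr)\bigr]=O(e^{0.03j}h_j^2)=O(e^{-0.17j}).$$

The implied constants do not depend on $J$, and $0.17>1/6$. So (3.6) holds for $i=j$ when $J$ is large.

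*The test in Step 6.* Proposition 3.3 and (3.8) give

$$F(\hat z_j)\le f^*+Ct_j+Lh_j=f^*+O(t_j).$$

For large $J$ this is at most $f^*+t_j^{1/2}$. Hence $b\le f^*$ throughout the run, and no function value can refute $b$. □

**Theorem 3.7.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and log-exp-analytic, and let it attain its infimum $f^*$. Then Algorithm 1 uses only finitely many seeds, and*

$$f_k-f^*\le\exp\Bigl(-\frac{k}{300(n+1)6^n}\Bigr)\quad\text{for all sufficiently large }k.$$

*Proof.* If every run were abandoned, the seed of Proposition 3.6 would eventually be tried, which is a contradiction. So there is a last run, although it need not come from that seed.

Consider iteration $j$ of the last run. From then on $b\ge F(\hat z_j)-t_j^{1/2}$, and no value of $f$ ever found is less than $b$. The search points are dense and $f$ is continuous. Therefore

$$f(\pi(\hat z_j))\le F(\hat z_j)\le f^*+t_j^{1/2}=f^*+\exp\Bigl(-\frac{j}{400\cdot3^{n-1}}\Bigr).$$

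Each iteration uses at most $(2n+1)2^n+1\le(n+1)2^{n+1}$ evaluations. After $k$ evaluations, the last run has thus completed an iteration with

$$j\ge\frac{k}{(n+1)2^{n+1}}-O(1).$$

The result follows, because $400\cdot3^{n-1}\cdot2^{n+1}=\tfrac{800}{3}\,6^n<300\cdot6^n$. □

The same proof applies almost surely if the seeds and search points are drawn independently at random. It suffices that each seed, and each open ball of search points, has positive probability.

The final result of this section treats a black-box constraint $c(x)\le0$ without any constraint qualification. Several constraints can be combined by taking their maximum. One evaluation now returns both $f(x)$ and $c(x)$.

**Corollary 3.8.** *Let $f$ and $c$ be Lipschitz and definable on a given box $[-R,R]^n$. Suppose that the feasible set $\{c\le0\}$ is nonempty, and let $f^*$ be the minimum of $f$ on it. For all sufficiently large $k$, a variant of Algorithm 1 returns after $k$ evaluations a point $x$ of the box with*

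$$\max\{f(x)-f^*,\;c(x)\}\le\exp\Bigl(-\frac{k}{600(n+1)6^n}\Bigr).$$

*Proof.* Keep $R$ fixed, take the search points dense in the box, and in iteration $j$ replace $F$ by $F(t_j,\cdot)$, where

$$F(t,x)=t^{1/2}f(\pi(x))+\max\{c(\pi(x)),0\}+\|x-\pi(x)\|_1.$$

In Step 6, abandon the run if $F(t_i,x)<F(t_i,\hat z_i)-t_i^{3/4}$ for some iteration $i$ of that run and some point $x$ evaluated so far. Return $\pi(\hat z_j)$ from the latest completed iteration.

The function $F$ is definable in $(t,x)$, and is Lipschitz in $x$ uniformly in $t$. The proofs of Propositions 3.3, 3.4 and 3.6 therefore apply with $\min_xF(t,x)$ in place of the optimal value. They give a seed for which $F(t_j,\hat z_j)\le\min_xF(t_j,x)+O(t_j)$, and for large $J$ its run is never abandoned. As before there is a last run, and in that run

$$F(t_j,\hat z_j)\le\min_xF(t_j,x)+t_j^{3/4}\le t_j^{1/2}f^*+t_j^{3/4}.$$

At $x=\pi(\hat z_j)$ this gives $f(x)\le f^*+t_j^{1/4}$. Since $f$ is bounded on the box, it also gives $c(x)\le O(t_j^{1/2})$. Counting evaluations as in Theorem 3.7 completes the proof. □

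## 4. A limit on the rate

Newton-type methods for smooth nondegenerate problems have R-order greater than one, meaning errors of size $\exp(-c\rho^k)$ with $\rho>1$. This cannot be achieved under Assumption 3.1, even for convex functions of one variable. The proof uses an interpolating adversary, in the manner of [3].

**Theorem 4.1.** *Consider any deterministic method that chooses each point $x_k\in\mathbb R$ from the function values at $x_1,\ldots,x_{k-1}$. Then there are a convex, Lipschitz, definable function $f:\mathbb R\to\mathbb R$ with minimum value $0$, and a constant $C$, such that*

$$f(x_k)\ge\exp\bigl(-Ck^2\log(k+1)\bigr)\quad\text{for all }k\ge1.$$

*Proof.* Let $a\in\mathbb R$. Let $H$ be holomorphic on $|\tau|<2$, real on the real axis, and bounded in modulus by $1/10$. For $0<y\le e^{-1}$, put $\tau=1/\log(1/y)\in(0,1]$ and

$$X_\pm(y)=a+y\bigl(H(\tau)\pm(3-\tau)\bigr).$$

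Set $X_\pm(0)=a$, and continue $X_\pm$ linearly with slopes $\pm1/2$ for $y\ge e^{-1}$. For $0<y<e^{-1}$,

$$\pm X_\pm'(y)=3-\tau-\tau^2\pm\bigl(H(\tau)+\tau^2H'(\tau)\bigr).$$

Cauchy's estimates give $|H'|\le1/10$ and $|H''|\le1/5$ on $[0,1]$. The right-hand side therefore lies in $[0.8,3.2]$ and is decreasing in $\tau$, and hence in $y$. It follows that $f(X_\pm(y))=y$ defines a convex, $2$-Lipschitz, definable function on $\mathbb R$, with $f(a)=0$ and

$$f(x)\ge|x-a|/4. \tag{4.1}$$

We construct $(a,H)$ in stages, starting from $a=0$, $H=0$ and $\sigma_0=1$. Suppose that at stage $k\ge0$ the current function satisfies $f(x_i)\ge e^{-\sigma_k}$ for $1\le i\le k$. These function values determine $x_{k+1}$.

Take as nodes $\tau=1$ and the values of $\tau$ corresponding to those $f(x_i)$ that are less than $e^{-1}$. There are at most $k+1$ distinct nodes, all in $[1/\sigma_k,1]$. Let $P$ be the polynomial of least degree that interpolates $e^{1/\tau}=1/y$ at them. Replacing $(a,H)$ by $(a+\delta,H-\delta P)$ changes $X_\pm(y)$ by $\delta(1-yP(\tau))$, which vanishes at the nodes. So $f(x_1),\ldots,f(x_k)$ are unchanged.

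On a disc of radius $1/(2\sigma_k^2)$ about any point of $[1/\sigma_k,1]$, the modulus of $e^{1/\tau}$ is at most $e^{\sigma_k+1}$. Its divided differences of order $i$ at the nodes are therefore at most $e^{\sigma_k+1}(2\sigma_k^2)^i$ in modulus. Newton's interpolation formula gives

$$|P(\tau)|\le6e^{\sigma_k}(6\sigma_k^2)^k\quad\text{for }|\tau|\le2.$$

Put $\delta_k=e^{-\sigma_k}(12\sigma_k^2)^{-k}/120$, and choose $\delta=\pm\delta_k$ so that $|x_{k+1}-(a+\delta)|\ge\delta_k$. The change in $H$ is at most $2^{-k}/20$, so $|H|\le1/10$ at every stage. By (4.1), the new function satisfies $f(x_{k+1})\ge\delta_k/4=e^{-\sigma_{k+1}}$, where

$$\sigma_{k+1}=\sigma_k+k\log(12\sigma_k^2)+\log480. \tag{4.2}$$

The numbers $a$ converge, and the functions $H$ converge uniformly. The limit defines a function $f$ of the same form, which agrees with all the values given to the method. Hence $f(x_k)\ge e^{-\sigma_k}$ for all $k$. Induction in (4.2) gives $\sigma_k\le C_0(k+1)^3$ for a sufficiently large constant $C_0$. Substituting this bound into (4.2) and summing gives $\sigma_k=O(k^2\log(k+1))$. □

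The same lower bound holds in $n$ variables, on adding the absolute values of the other $n-1$ coordinates to $f$.

## 5. Conclusion

Newton steps computed from central differences on frames, combined with extrapolation and a global search, approach the global minimum R-linearly for every locally Lipschitz log-exp-analytic function that attains its infimum. The asymptotic rate depends only on the dimension. Kinks, curved valleys, flat directions and non-isolated minimizers affect only the length of the initial phase. The regularity that other fast methods assume of $f$ is instead proved for the frame equations.

Three questions remain open. The best possible error on this class lies between $\exp(-ck)$ and $\exp(-Ck^2\log k)$, and it is not settled here whether superlinear convergence is always attainable. It is also unclear whether the exponential dependence on $n$ is necessary. Finally, Propositions 3.3 and 3.4 hold in every o-minimal structure, but the prediction step relies on Proposition 3.5. A linear rate for arbitrary o-minimal structures would need a different way of predicting the frames.
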